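# A Quarter-Power Law for Safety Critics at Greedy Ties

Claude

*Autonomous unpublished manuscript*

## Abstract

The unified Bellman operator of Rao et al. (2026) learns a joint value slowly and the safety value of its greedy policy quickly, so that the safety critic should see an almost frozen policy. We ask how accurate this critic is when the joint value converges to a tie between greedy policies, where the existing analysis only confines it to a set. Let $\beta_n$ be the critic's step size. For every finite MDP under Gaussian perturbations, we show that the critic cannot converge at rate $o(\beta_n^{1/4})$ unless its limit is the value of a deterministic policy. At a stable tie between two policies, we show that $\beta_n^{1/4}$ is the exact rate, in place of the classical $\beta_n^{1/2}$, and we find the limit law. It is non-Gaussian and does not depend on the slow step size. The policy switches on a scale of $\beta_n^{-3/4}$ steps, while the critic needs $\beta_n^{-1}$ steps to evaluate it. In a three-state example this happens from every initialization, and separating the timescales strictly increases the critic's asymptotic error.

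## 1 Introduction

An agent that judges the safety of its own behavior has to evaluate a policy that is still changing. The usual remedy is to let the evaluator learn faster than the policy. Rao et al. (2026) apply this to a joint value $Q$ that is truncated by the discounted Hamilton-Jacobi safety value $Y$ (Fisac et al., 2019) of the greedy policy of $Q$. They update $Y$ with steps $\beta_n$ and $Q$ with steps $\alpha_n\ll\beta_n$. Since the greedy policy jumps at ties, they prove that $Y_n$ approaches a *set* $\Lambda(Q_n)$, using the inclusion framework of Yaji and Bhatnagar (2020); see also Borkar (2025). This leaves open whether the critic settles at a tie, how fast it does so, and whether slowing $Q$ helps.

For smooth recursions these questions have a classical answer. The two iterates have independent Gaussian fluctuations of sizes $\sqrt{\beta_n}$ and $\sqrt{\alpha_n}$ (Konda and Tsitsiklis, 2004; Mokkadem and Pelletier, 2006; Hu et al., 2024). Nonlinearity can degrade the rate of the *slow* iterate (Han et al., 2024; Sarkar and Aggarwal, 2026a). The one-quarter barrier of Sarkar and Aggarwal (2026b) concerns a different quantity, the residual of a non-expansive slow map. The nonsmooth limit theorems of Nguyen and Yin (2021) and Davis et al. (2023) have one timescale and keep the square-root normalization.

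Persistent switching has also been studied. Lee et al. (2021) show that an on-policy safety constraint can make policy iteration cycle, and Gopalan and Thoppe (2022) find sliding attractors in greedy Q-learning. In relay control, a lag in the switching loop produces *second-order* sliding (Anosov, 1959; Fridman and Levant, 1996). The closest stochastic analysis we know is that of Simpson and Kuske (2012), who treat *first-order* sliding and find fluctuations of the same order as in smooth systems.

Our starting point is that a greedy policy sees only the *sign* of an action gap. Multiplying the gap by $\beta_n/\alpha_n$ therefore leaves the policy unchanged and removes $\alpha_n$ from the leading dynamics. The rescaled gap and the critic's error then move as the position and velocity of a noisy particle in a V-shaped well. Our contributions are:

**A General Lower Bound:** With any number of ties and no stability assumption, the critic cannot approach a limit at rate $o(\beta_n^{1/4})$ unless that limit evaluates a deterministic policy (Theorem 1).

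**An Exact Limit Law:** At a stable tie, the critic's error divided by $\beta_n^{1/4}$ converges to an explicit rank-one, non-Gaussian law (Theorem 2).

**The Cost of Separation:** In an explicit MDP with ordinary one-sample updates, the asymptotic error is a strictly decreasing function of $\lim\alpha_n/\beta_n$ (Theorem 3).

## 2 Preliminaries

### 2.1 Definitions and Notations

We use the finite model of Rao et al. (2026), with kernel $P$, reward $r$, discount $\gamma\in(0,1)$ and a margin $g$ that includes its scale factor. Let $\mathcal X$ be the set of state-action-disturbance triples $x=(s,a,d)$. The admissible actions may depend on the state. A deterministic joint policy $\pi$ assigns an action and a disturbance to each state. For $y,q\in\mathbb R^{\mathcal X}$, let $V_q(s)=\max_a\min_d q(s,a,d)$ and

$$\mathcal T^\phi_\pi[y](x)=(1-\gamma)g(s)+\gamma\min\{g(s),\ \mathbb E\,y(s',\pi(s'))\},\tag{1}$$

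$$\mathcal T_y[q](x)=(1-\gamma)\min\{r(x),g(s)\}+\gamma\min\{r(x)+\mathbb E\,V_q(s'),\ y(x)\},\tag{2}$$

where $s'\sim P(\cdot|x)$. Write $h_\pi(y)=\mathcal T^\phi_\pi[y]-y$ and $G(y,q)=\mathcal T_y[q]-q$. The unique zero of $h_\pi$ is the safety value $Q^\phi_\pi$. The set of maximin policies of $q$ is $\Pi(q)$.

### 2.2 The Two-Timescale Recursion

From a fixed initial point, and with any adapted choice of $\pi_n\in\Pi(Q_n)$, the iterates are

$$Y_{n+1}=Y_n+\beta_n\big[h_{\pi_n}(Y_n)+M^\phi_{n+1}\big],\qquad Q_{n+1}=Q_n+\alpha_n\big[G(Y_n,Q_n)+M_{n+1}\big].\tag{3}$$

We take $\alpha_n=\alpha_1n^{-\mathsf a}$ and $\beta_n=\beta_1n^{-\mathsf b}$, with $\alpha_1,\beta_1\in(0,1]$ and $1/2<\mathsf b\le\mathsf a\le1$. Set

$$\varepsilon_n=\beta_n^{1/4},\qquad \rho_n=\alpha_n/\beta_n,\qquad \rho=\lim_n\rho_n .$$

The timescales are separated when $\rho=0$. We call $\sum_k\beta_k$ *fast time* and write $\mathbb E_n$ for expectation given the history up to step $n$. By *Gaussian noise* we mean that all $M^\phi_n,M_n$ are independent $\mathcal N(0,\sigma_0^2I)$ vectors, with $\sigma_0>0$.

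## 3 A Lower Bound on Safety Critic Tracking

We first show that noise keeps every action gap open. For a sequence $(u_n)$, let $\operatorname{avg}_Nu=\sum_{n\le N}\beta_nu_n/\sum_{n\le N}\beta_n$.

**Lemma 1 (Anti-concentration of gaps).** *Under Gaussian noise there is a constant $C$ such that, for every $\delta>0$,*

$$\limsup_N\ \operatorname{avg}_N\ \mathbb P\Big(\min_{x\ne x'}|Q_n(x)-Q_n(x')|\le\delta\,\alpha_n/\sqrt{\beta_n}\Big)\le C\delta .$$

(Proof in Appendix A.1)

An open gap takes time to close, and during that time the critic drifts toward the value of a single policy. Let $\operatorname{res}(y)=\min_\pi\|h_\pi(y)\|_\infty$, which vanishes exactly at the safety values of deterministic policies.

**Theorem 1 (Quarter-power barrier).** *Consider any finite MDP under Gaussian noise. There is a constant $C$ such that, for every random vector $y^*$, every $\delta\in(0,1]$ and every $\iota>0$,*

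$$\limsup_N\ \operatorname{avg}_N\ \mathbb P\Big(\|Y_n-y^*\|_\infty\le\delta\beta_n^{1/4},\ \operatorname{res}(y^*)\ge\iota\Big)\le C\delta^{2/3}/\iota .$$

*In particular, almost surely, if $Y_n-y^*=o(\beta_n^{1/4})$ then $y^*=Q^\phi_\pi$ for some deterministic $\pi$.* (Proof in Appendix A.1)

Since $\beta_n\ge\beta_1/n$, no choice of the two schedules gives the rate $o(n^{-1/4})$ toward any other limit. We next show that the exponent is attained.

## 4 Limit Law at a Regular Tie

### 4.1 Regular Ties

**Definition 1 (Regular tie).** A pair $(y^*,q^*)$ is a *regular tie* if the following hold.

1. $\Pi(q^*)$ consists of two policies $\pi_+,\pi_-$. We write $h_\pm=h_{\pi_\pm}$.
2. $G(y^*,q^*)=0$, and $p\,h_+(y^*)+(1-p)h_-(y^*)=0$ for some $p\in(0,1)$.
3. At $(y^*,q^*)$ and for $\pi=\pi_\pm$, each minimum in (1) and (2) that contains an expectation has two unequal arguments.

The two policies differ at a single state. Near $q^*$, the policy $\pi_\pm$ is therefore greedy exactly when $\pm\ell q\ge0$, where the *gap* $\ell q$ is a difference of two coordinates of $q$. Near the tie we have

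$$h_\pm(y)=h_\pm(y^*)-A_\pm(y-y^*),\qquad G(y,q)=B(y-y^*)-R(q-q^*)+O(|\ell q|),\tag{4}$$

where we choose $R$ so that the remainder vanishes for $\ell q\ge0$. The matrix $A=pA_++(1-p)A_-$ is the identity minus $\gamma$ times a substochastic matrix, so it is invertible. Define

$$c=\ell B,\qquad f=c\,\big(h_-(y^*)-h_+(y^*)\big),\qquad e=\big(h_-(y^*)-h_+(y^*)\big)/f,\qquad \kappa=cAe .$$

The inequality $f>0$ says that playing a policy moves the critic in a direction that makes this policy less attractive.

**Definition 2 (Stable tie).** A regular tie is *stable* if $f>0$, $\kappa>0$, and all eigenvalues of

$$A_0=(I-ec)A\big|_{\ker c}\quad\text{and}\quad S_0=(R-BJ)\big|_{\ker\ell},\qquad\text{where } J=\frac{A^{-1}e\,\ell R}{cA^{-1}e},$$

have positive real parts.

Invertibility of $A_0$ implies $cA^{-1}e\ne0$, so $J$ is defined. Since $cJ=\ell R$, the matrix $R-BJ$ maps into $\ker\ell$. These conditions are the counterpart of the Hurwitz hypotheses in the classical theorem.

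**Remark 1 (Ties persist).** A stable tie survives all small perturbations of $(P,r,g,\gamma)$. Indeed, linearize the equations in item 2, together with $\ell q=0$, in $(y,q,p)$. A null vector has $\mathrm dy$ parallel to $A^{-1}e$ and $c\,\mathrm dy=\ell R\,\mathrm dq$. Hence $\mathrm dy=J\,\mathrm dq$ and $S_0\,\mathrm dq=0$, so the null vector is zero and the implicit function theorem applies.

### 4.2 The Limit Law

Let $E$ be the event that $(Y_n,Q_n)\to(y^*,q^*)$.

**Assumption 1 (Noise near the tie).** While $(Y_n,Q_n)$ lies in some fixed neighborhood of the tie, $M^\phi_{n+1}$ and $M_{n+1}$ have conditional mean zero and $\mathbb E_n\exp(\|M^\phi_{n+1}\|+\|M_{n+1}\|)$ is uniformly bounded. On $E$, $\mathbb E_n(\ell M_{n+1})^2\to\sigma^2>0$ almost surely.

Define

$$H(Z,W)=\max\{(1-p)fZ,\,-pfZ\}+\tfrac12W^2,\qquad v=p(1-p)f^2\sigma^2 .$$

**Theorem 2 (Quarter-power law).** *Let $1/2<\mathsf b<\mathsf a<1$. Let $(y^*,q^*)$ be a stable tie that satisfies Assumption 1, with $\mathbb P(E)>0$. Conditionally on $E$,*

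$$\Big(\frac{Y_n-y^*}{\beta_n^{1/4}},\ \frac{\sqrt{\beta_n}}{\alpha_n}\,\ell Q_n\Big)\ \Longrightarrow\ (We,\ Z),$$

*where $(Z,W)$ has density proportional to*

$$\exp\Big(-\frac{2\kappa}{3v}\,H(Z,W)^2\Big).\tag{5}$$

*In particular $W$ has the law of $(6v\,\Gamma/\kappa)^{1/4}\,\mathsf U$, where $\Gamma\sim\mathrm{Gamma}(3/4,1)$ and $\mathsf U\sim\mathrm{Unif}[-1,1]$ are independent. Moreover $\mathbb P(\pi_n=\pi_+\mid E)\to p$. The number of steps from $n$ to the next policy switch, multiplied by $\beta_n^{3/4}$, converges in law to a positive finite random variable.* (Proof in Appendices A.2 and A.3)

Intuitively, $H$ is the energy of the particle. Noise in the gap supplies energy, and the critic's contraction removes it. Three features differ from the smooth theory:

- The error of the *fast* critic is determined by the noise of the *slow* one. The critic's own noise does not appear in (5).
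- The gap has size $\alpha_n/\sqrt{\beta_n}$, which is much smaller than $\sqrt{\alpha_n}$. Thus Lemma 1 is sharp.
- Slowing $Q$ shrinks the gap and its velocity by the same factor, so it does not slow the policy.

## 5 An Exactly Solvable Example

Take three states, no disturbance, and $\gamma=1/2$. State $0$ has two actions, labeled $+$ and $-$. States $1$ and $2$ have one action each.

| Coordinate | Margin $g$ | Reward $r$ | Next state | $y^*$ | $q^*$ |
|---|---|---|---|---|---|
| $+$ | 100 | 75 | $0$ or $1$, equally likely | 74 | 74.5 |
| $-$ | 100 | 73 | $1$ or $2$, equally likely | 78 | 74.5 |
| $1$ | 20 | 0 | $2$ | 20 | 2 |
| $2$ | 164 | 3 | $1$ | 92 | 4 |

Under $\pi_+$, the safety value of action $+$ is $73\frac13$, and the truncated joint value prefers $-$. Under $\pi_-$, it is $74\frac12$, and the joint value prefers $+$. So no deterministic policy gives a coupled fixed point.

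By *one-sample updates* we mean that each expectation in (1) and (2) is replaced by the value at one freshly sampled successor, with no added noise.

**Theorem 3 (Separation increases the error).** *Let $1/2<\mathsf b\le\mathsf a<1$. Use either one-sample updates, with $\sigma^2=1/4$, or Gaussian noise, with $\sigma^2=2\sigma_0^2$. The pair in the table is a stable tie. From every initialization, $(Y_n,Q_n)\to(y^*,q^*)$ almost surely, and*

$$\frac{Y_n(+)-74}{\beta_n^{1/4}}\ \Longrightarrow\ \Big(\frac{48\,\sigma^2\,\Gamma}{7+8\rho}\Big)^{1/4}\mathsf U .$$

(Proof in Appendix A.4)

For a given $\beta_n$, the scale of the limit is largest at $\rho=0$. The example also shows that the exponent in Theorem 1 cannot be improved. Finally, $\liminf_n\|Y_n-Q^\phi_{\pi_n}\|_\infty\ge1/2$, so the critic stays away from the value of the policy being played, however slowly $Q$ moves.

## 6 Conclusion and Limitations

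At a stable tie, separating the timescales of the unified Bellman operator does not freeze the policy. The safety critic converges to the fixed point of a mixture of two safety operators, at the fourth root of its step size and with the law (5). Under Gaussian noise, no limit other than the value of a deterministic policy can be approached faster.

**Limitations.** Theorem 1 assumes Gaussian noise and is a statement about time averages. Theorem 2 is conditional on convergence and treats a single stable tie. We do not determine the law at several simultaneous ties, or the behavior at unstable ones. All results are tabular and synchronous. A stable tie needs an active truncation, since otherwise $B=0$. Our results therefore describe the finite-margin regime, and they do not conflict with the large-margin optimality theorem of Rao et al. (2026).

## A Proofs of Theoretical Results

We write $\Delta u_n=u_{n+1}-u_n$ and often omit the index $n$. The constant $C$ may change from line to line.

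### A.1 The Lower Bound (Sec. 3)

Let $X_n=(Y_n,Q_n)$. We first check that $X_n$ is bounded. The process $\Xi_{n+1}=(1-\beta_n)\Xi_n+\beta_nM^\phi_{n+1}$ tends to zero almost surely and in $L^2$. Since $\|\mathcal T^\phi_\pi[y]\|_\infty\le C+\gamma\|y\|_\infty$,

$$\|Y_{n+1}-\Xi_{n+1}\|_\infty\le(1-(1-\gamma)\beta_n)\|Y_n-\Xi_n\|_\infty+\beta_n(C+\|\Xi_n\|_\infty).$$

The same argument applies to $Q_n$, using $\|\mathcal T_y[q]\|_\infty\le C+\|y\|_\infty+\gamma\|q\|_\infty$. Hence $X_n$ is bounded in $L^2$, and almost surely $\limsup_n\|X_n\|$ is at most a deterministic constant.

**Proof of Lemma 1.** Let $\mathsf h$ denote differential entropy. For a vector $(Y,Q)$ with density $\mathsf p$, let $I(Y,Q)=\mathbb E\|\nabla_q\log\mathsf p\|_2^2$. For $n\ge2$, $X_n$ has a density and finite entropy, so $\pi_n$ is almost surely a function of $Q_n$. Take $n$ large.

1. *The drift loses little entropy.* Put $Y'=Y_n+\beta h_{\pi_n}(Y_n)$ and $Q'=Q_n+\alpha G(Y',Q_n)$. Each of these two updates holds one block fixed. In the other block it is the identity plus an $O(\beta)$-Lipschitz map, so it is injective with Jacobian at least $1-C\beta$. Hence $\mathsf h(Y',Q')\ge\mathsf h(X_n)-C\beta$.

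2. *The noise adds entropy.* Put $\tilde X=(Y_{n+1},\,Q'+\alpha M_{n+1})$ and $\tilde I_n=I(\tilde X)$. Adding $\beta M^\phi_{n+1}$ to $Y'$ does not decrease entropy. By de Bruijn's identity (Stam, 1959), the derivative of entropy under added Gaussian variance is half the Fisher information, and this information is nonincreasing. Applying this conditionally on $Y_{n+1}$ gives
$$\mathsf h(\tilde X)\ge\mathsf h(Y',Q')+\tfrac12\sigma_0^2\alpha^2\tilde I_n .$$

3. *Comparison with the true iterate.* We argue as in Polyanskiy and Wu (2016). The vectors $\tilde X$ and $X_{n+1}$ differ only in the $q$ block, by $O(\alpha\beta)$ in $L^2$. The density $\mathsf p$ of $X_{n+1}$ is a Gaussian convolution in $q$. Hence $-\nabla_q^2\log\mathsf p\preceq(\alpha\sigma_0)^{-2}\,\mathrm{Id}$ and $I(X_{n+1})\le C/\alpha^2$. Gibbs' inequality, Taylor's formula and Cauchy-Schwarz give
$$\mathsf h(\tilde X)\le-\mathbb E\log\mathsf p(\tilde X)\le\mathsf h(X_{n+1})+C\beta .$$

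4. *Summation.* The $L^2$ bound keeps $\mathsf h(X_n)$ bounded above. Summing steps 1–3 yields $\sum_{n\le N}\alpha_n^2\tilde I_n\le C\sum_{n\le N}\beta_n$. The density of a difference of two $q$-coordinates of $\tilde X$ has total variation at most $\tilde I_n^{1/2}$, and so is bounded by $\tilde I_n^{1/2}$. Also $\alpha\beta=o(\alpha/\sqrt\beta)$. The probability in the lemma at time $n+1$ is therefore at most $C\delta\alpha_n(\tilde I_n/\beta_n)^{1/2}+o(1)$. Cauchy-Schwarz bounds the average of this by $C\delta+o(1)$. ∎

**Proof of Theorem 1.** Fix $t\in(0,1]$. Cut time into consecutive blocks, giving the block that starts at $m$ the length $T=\lceil t\varepsilon^{-3}\rceil$, where $\varepsilon=\varepsilon_m$. Since $T=o(m)$, the step sizes within a block are constant up to a factor $1+o(1)$. The following holds almost surely for all late blocks.

1. By Gaussian tails and Borel-Cantelli, the partial sums of $(\beta_k/\beta_m)M^\phi_{k+1}$ and $(\alpha_k/\alpha_m)M_{k+1}$ in the block are at most $T^{3/5}=o(\varepsilon^{-2})$. Hence $\|X_k-X_m\|\le Ct\varepsilon$. With $\bar Q_k=Q_m+(\sum_{i=m}^{k-1}\alpha_i)G(Y_m,Q_m)$, it follows that
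$$\|Q_k-\bar Q_k\|_\infty\le C_1t^2\alpha_k/\sqrt{\beta_k}.$$

2. Call $k$ *bad* if two coordinates of $Q_k$ are within $2C_1t^2\alpha_k/\sqrt{\beta_k}$ of each other, and let $b$ be the number of bad indices in the block. If $k$ is not bad, then $Q_k$ and $\bar Q_k$ order the coordinates in the same strict way. As $\bar Q_k$ moves monotonically along a line, the block splits into at most $|\mathcal X|^2$ intervals on which its ordering is constant. On each interval a single policy $\pi$ is played at all indices that are not bad. So for $k<k'$ in that interval,
$$Y_{k'}-Y_k=\Big(\sum_{i=k}^{k'-1}\beta_i\Big)h_\pi(Y_m)+O(\beta_mb)+o(\varepsilon).$$

3. Call $k$ *near* if the event in the theorem holds at $k$. If the block contains a near index, then $\|h_\pi(Y_m)\|_\infty\ge\iota/2$ for every $\pi$. By step 2, two near indices in one interval differ by at most $(C/\iota)(\delta\varepsilon^{-3}+b)+o(T)$. So the block has at most $(C/\iota)(\delta T/t+b)+o(T)$ near indices.

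Summing over blocks gives, almost surely,

$$\operatorname{avg}_N\mathbf 1_{\rm near}\le(C/\iota)\big(\delta/t+\operatorname{avg}_N\mathbf 1_{\rm bad}\big)+o(1).$$

By bounded convergence and Lemma 1, the limit superior of the expectation is at most $(C/\iota)(\delta/t+t^2)$. Take $t=\delta^{1/3}$. For the last assertion, apply Fatou's lemma, let $\delta\downarrow0$, and then let $\iota\downarrow0$. ∎

### A.2 The Noisy Oscillator (Sec. 4)

We isolate the probabilistic part of Theorem 2. Assume $\mathsf a<1$, so that $1/n=o(\alpha_n)$ and $1/n=o(\beta_n)$. Consider adapted scalars $z_n,w_n$, adapted vectors $\eta_n,\theta_n$, and an adapted force $F_n\in\{(1-p)f,\,-pf\}$ with $F_nz_n\ge0$. Define

$$Z=z/\varepsilon^2,\quad W=w/\varepsilon,\quad H=H(Z,W),\quad N=(\|\eta\|+\|\theta\|)/\varepsilon,\quad D=\varepsilon\big(\sqrt{1+H}+N\big).$$

Suppose there is a stopping time $\tau$ such that, for $n_0\le n<\tau$, we have $D=o(1)$ and

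$$\begin{aligned}
\Delta z&=\beta\,[\,w+o(|z|+\varepsilon^2)+\xi\,],\\
\Delta w&=\beta\,[-F-(\kappa+\kappa'F)w+O(\varepsilon N)+o(D)+\zeta\,],\\
\Delta\eta&=\beta\,[-A_0\eta+o(D)+\text{noise}\,],\\
\Delta\theta&=\alpha\,[-S_0\theta+O(\|\eta\|)+o(D)+\text{noise}\,].
\end{aligned}\tag{6}$$

Here $f,\kappa>0$, $\kappa'\in\mathbb R$, and the eigenvalues of $A_0,S_0$ have positive real parts. The remainders are known at time $n$, and the constants and rates in $O$ and $o$ are deterministic. "Noise" means a martingale difference with bounded conditional variance. The martingale differences $\xi,\zeta$ have a uniformly bounded conditional exponential moment, and $\mathbb E_n\xi^2=\sigma^2+o(1)$.

**Proposition 1 (Oscillator limit).** *If $\mathbb P(\tau=\infty)>0$, then conditionally on $\{\tau=\infty\}$ we have $N_n\to0$ in probability, and $(Z_n,W_n)$ converges in law to (5).*

**Proof.** We average over the fast oscillation (Khasminskii, 1968), using perturbed test functions and occupation measures (Kushner, 1984; Kurtz, 1992). The kink of $H$ contributes at leading order and needs a separate calculation.

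All one-step estimates are made on $\{n<\tau\}$. The event $|\xi|+|\zeta|>\varepsilon^{-1/2}$ contributes $O(\varepsilon^k)$, for every $k$, to each conditional expectation below. We ignore it when bounding the size of a single step.

Absorbing factors $1+O(1/n)$ into $\xi$ and $\zeta$, we obtain from (6)

$$\begin{aligned}
\Delta Z&=\varepsilon^3W+\varepsilon^2\xi+\varepsilon^4o(1+|Z|),\\
\Delta W&=-\varepsilon^3F+\varepsilon^3\zeta-\varepsilon^4\big[(\kappa+\kappa'F)W+O(N)+o(\sqrt{1+H})\big].
\end{aligned}\tag{7}$$

Since $D=o(1)$, we have $\Delta Z=\varepsilon^2(\xi+o(1))$ and $\Delta W=\varepsilon^3(\zeta-F+o(1))$.

Let $L_n=f|Z_{n+1}|\,\mathbf 1\{F_nZ_{n+1}<0\}\le f|\Delta Z_n|$ be the overshoot across the kink. The exact identity $\Delta H=F\Delta Z+L+W\Delta W+\frac12(\Delta W)^2$ gives

$$\Delta H=L+\varepsilon^2\xi^H-\beta\big[(\kappa+\kappa'F)W^2+\mathcal E\big],\qquad\mathcal E=O(N\sqrt H)+o(1+H).\tag{8}$$

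Here $\xi^H$ is a martingale difference with bounded moments and conditional variance $F^2\sigma^2+o(1)$. We write $\mathcal D=W\partial_Z-F\partial_W$ for the derivative along the unperturbed oscillation.

**Step 1: An identity for the overshoot.** Fix $\lambda>0$ and a smooth $\psi\ge0$ that is bounded together with its derivatives. Put

$$u=Z/\varepsilon,\qquad\varphi=e^{-\lambda u^+},\qquad\chi=\varepsilon\,\psi(W)\,\varphi .$$

Then $\Delta u=\varepsilon\xi+\varepsilon^2W+o(\varepsilon^3+\varepsilon^4|u|)$. Let $\bar u=L_n/(f\varepsilon_{n+1})\le|\Delta u|=O(\varepsilon^{1/2})$. There are two cases:

- If $F<0$, then $\Delta\varphi=e^{-\lambda\bar u}-1$.
- If $F>0$, then $\Delta\varphi=\varphi\,(e^{-\lambda\Delta u}-1)-(e^{\lambda\bar u}-1)$.

Expand the exponentials and use that $|u|\varphi$ is bounded for $u\ge0$. Also use $\mathbb E_n\Delta\psi=-\varepsilon^3F\psi'+o(\varepsilon^3)$ and $\mathbb E_n|\Delta\varphi\,\Delta\psi|=O(\varepsilon^4)$. This gives

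$$\mathbb E_n\Delta\chi=-\frac{\lambda+o(1)}f\,\psi\,\mathbb E_nL+\mathbf 1_{F>0}\,\varepsilon^3\lambda\psi\varphi\Big[\frac{\lambda\sigma^2}2-W+o(1)\Big]-\beta F\psi'\varphi+o(\beta).\tag{9}$$

A mirror identity holds with $(Z,W,F,p)$ replaced by $(-Z,-W,-F,1-p)$.

Given $w_0>0$, take $\psi=0$ below $w_0/2$, $\psi=1$ above $w_0$, and $\lambda<w_0/\sigma^2$. The middle term of (9) is then nonpositive. Adding the mirror process and multiplying by $2f/\lambda$, we get a process $0\le\bar\chi_n=O(\varepsilon_n)$ with

$$\mathbb E_n\big[\Delta\bar\chi+\mathbf 1_{|W|\ge w_0}L\big]\le C\beta .\tag{10}$$

**Step 2: Moment bounds.** Let $\Upsilon$ be smooth, with $0\le\Upsilon'\le1$, constant on $[0,2]$, and equal to $H$ for $H\ge3$. Let $\mathcal K=\frac{2\kappa}3ZW-\frac{\kappa'}3W^3$. Direct calculation and (7) give

$$\mathcal D\mathcal K-(\kappa+\kappa'F)W^2=-\tfrac{2\kappa}3H,\qquad\mathbb E_n\Delta(\varepsilon\mathcal K)=\beta\,[\mathcal D\mathcal K+o(1+H)].$$

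Set $\mathcal V=\Upsilon(H)+\bar\chi+\varepsilon\mathcal K$, with $w_0=1$. Since $\varepsilon W=o(1)$, we have $\varepsilon\mathcal K=o(H)$. So $\mathcal V$ is comparable to $1+H$ at time $n$ and after one more step. A crossing from a point with $H\ge2$ requires $|W|\ge1$. Thus (8) and (10) give

$$\mathbb E_n\Delta\mathcal V\le\beta\big[-\tfrac\kappa3\mathcal V+C(1+N^2)\big].$$

Choose Euclidean norms from the Lyapunov equations for $A_0$ and $S_0$. Let $a_n,b_n,c_n$ be the expectations on $\{n<\tau\}$ of $\mathcal V$, $\|\eta/\varepsilon\|^2$ and $\|\theta/\varepsilon\|^2$. Let $s_n=1+a_n+b_n+c_n$. For some $0<c_0\le C$ and all large $n$,

$$\begin{aligned}
a_{n+1}&\le(1-c_0\beta)a_n+C\beta(1+b_n+c_n),\\
b_{n+1}&\le(1-c_0\beta)b_n+\beta\,o(s_n),\\
c_{n+1}&\le(1-c_0\alpha)c_n+\alpha\,[Cb_n+o(s_n)].
\end{aligned}$$

Put $k=4C/c_0$. From some index on, every box $\{b\le r_0,\ c\le kr_0,\ a\le k^2r_0\}$ with $r_0\ge1$ is preserved. So $s_n$ is bounded, and then $b_n\to0$ and $c_n\to0$. Therefore

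$$\mathbb E[H_n;\,n<\tau]=O(1),\qquad\mathbb E[N_n^2;\,n<\tau]\to0,\qquad\mathbb E[|\mathcal E_n|;\,n<\tau]\to0.\tag{11}$$

**Step 3: Occupation measures.** Fix $T>0$. For each $n$, let $t_k=\sum_{i=k}^{n-1}\beta_i$, and let $m$ be the largest index with $t_m\ge T$. Define

$$\mathfrak m_n=\sum_{k=m}^{n-1}\beta_k\,\mathbb E[\delta_{(t_k,Z_k,W_k,F_k)};\,k<\tau],\qquad\mathfrak l_n=\sum_{k=m}^{n-1}\mathbb E[L_k\,\delta_{(t_k,W_k)};\,k<\tau].$$

If $\Phi$ is bounded with three bounded derivatives, then (8) gives

$$\begin{aligned}
\mathbb E_k\Delta\Phi(H)={}&\big(\Phi'(W^2/2)+o(1)\big)\,\mathbb E_kL\\
&+\beta\Big[\tfrac{\sigma^2}2F^2\Phi''(H)-(\kappa+\kappa'F)W^2\Phi'(H)+O(|\mathcal E|)+o(1)\Big].
\end{aligned}\tag{12}$$

Here we used that $|Z|\le|\Delta Z|$ whenever $L>0$.

Summing (12) for $\Phi=1-e^{-H}$, together with (10), shows that $\mathfrak l_n$ has bounded mass. By (11), $\mathfrak m_n$ is tight. Pass to a subsequence along which $\mathfrak m_n\to\mathfrak m$ weakly and $\mathfrak l_n\to\mathfrak l$ vaguely.

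Now sum (12) with $\Phi(0)=0$ and $\Phi'=e^{-H}-e^{-H/\delta}$, where $0<\delta<1$. The functions $\Phi$ and $W^2\Phi'$ are bounded uniformly in $\delta$. Also $\Phi'\ge0$ and $\Phi''\ge-1+\delta^{-1}e^{-1}\mathbf 1_{H<\delta}$. Hence $\mathfrak m(H<\delta)=O(\delta)$, and $\mathfrak m(H=0)=0$.

For smooth compactly supported $\mathcal K$, (7) gives $\mathbb E_k\Delta(\varepsilon\mathcal K)=\beta(\mathcal D\mathcal K+o(1))$. The increments of an $O(\varepsilon)$ process, multiplied by a smooth weight $\varpi(t_k)$, sum to $o(1)$. Therefore

$$\int\varpi(t)\,\mathcal D\mathcal K\,d\mathfrak m=0.\tag{13}$$

Take $\mathcal K=\delta\,k(Z/\delta)\,W\psi(W)$, with $k,\psi\in C_c^\infty$ and $k'(0)=1$, and let $\delta\downarrow0$. This shows that $\mathfrak m(Z=0,\,W\ne0)=0$, and hence $\mathfrak m(Z=0)=0$. By mollification, (13) now extends to compactly supported Lipschitz $\mathcal K$ that are smooth off $\{Z=0\}$.

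Define the phase $\vartheta\in\mathbb R/\mathbb Z$ by

$$\vartheta=\frac p2\Big(1-\frac W{\sqrt{2H}}\Big)\ \text{ for }Z\ge0,\qquad\vartheta=-\frac{1-p}2\Big(1-\frac W{\sqrt{2H}}\Big)\ \text{ for }Z\le0 .$$

The two formulas agree modulo $1$ on $\{Z=0\}$. Off that line,

$$\mathcal DH=0,\qquad\mathcal D\vartheta=\omega(H):=\frac{p(1-p)f}{2\sqrt{2H}} .$$

Apply (13) to $\Psi(H)e^{2\pi ij\vartheta}$, for $\Psi\in C_c^\infty(0,\infty)$ and integers $j\ne0$. It follows that under $\mathfrak m$, given $(t,H)$, the phase is uniform. Equivalently, $W$ is uniform on $[-\sqrt{2H},\sqrt{2H}]$ and, independently, $Z>0$ with probability $p$. The conditional means of $\sigma^2F^2$, $W^2$ and $FW^2$ are thus $v$, $2H/3$ and $0$.

**Step 4: The contribution of the kink.** Let $\psi\ge0$ be supported in $[w_1,w_2]\subset(0,\infty)$, and sum (9) against a weight $\varpi\ge0$. The left side tends to zero. Since $\varphi\to\mathbf 1_{Z<0}$ uniformly away from the $\mathfrak m$-null line $\{Z=0\}$, the third term on the right contributes

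$$-\int\varpi\,F\psi'(W)\mathbf 1_{Z<0}\,d\mathfrak m=\int\varpi\,\omega(H)\,\psi(\sqrt{2H})\,d\mathfrak m=:\mathcal J .$$

The middle term is nonpositive if $\lambda<2w_1/\sigma^2$ and nonnegative if $\lambda>2w_2/\sigma^2$. Hence

$$\frac{f\sigma^2}{2w_2}\,\mathcal J\le\int\varpi\,\psi(W)\,d\mathfrak l\le\frac{f\sigma^2}{2w_1}\,\mathcal J .$$

Refining a partition of unity gives $\int\varpi\psi\,d\mathfrak l=\int\varpi\,\frac v{8H}\,\psi(\sqrt{2H})\,d\mathfrak m$. The mirror identity gives the same formula for negative $W$. Consequently, for every continuous $\Psi$ with $|\Psi(t,H)|\le CH$,

$$\int\Psi(t,W^2/2)\,d\mathfrak l=\int\frac v{4H}\,\Psi(t,H)\,d\mathfrak m.\tag{14}$$

**Step 5: The law of the energy.** Steps 3 and 4 turn the right side of (12) into the generator

$$\mathcal L\Phi=\frac v2\Phi''+\Big(\frac v{4H}-\frac{2\kappa}3H\Big)\Phi' .$$

Let $\varsigma=3v/(2\kappa)$ and fix $\lambda>0$. Define

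$$\Phi_t(H)=d_t^{-3/4}\exp\big(-\lambda e^{-4\kappa t/3}H^2/d_t\big),\qquad d_t=1+\lambda\varsigma\,(1-e^{-4\kappa t/3}).$$

Substitution shows that $\partial_t\Phi_t=\mathcal L\Phi_t$. The derivative $\Phi_t'$ is $O(H)$ and has Gaussian decay, so vague convergence and (14) apply to it. Sum the increments of $\Phi_{t_k}(H_k)$, noting that $\Delta t_k=-\beta_k$ and that $\mathbb P(m<\tau<\infty)\to0$. We get

$$\mathbb E\big[e^{-\lambda H_n^2}-\Phi_T(H_m);\ \tau=\infty\big]\longrightarrow\int(\mathcal L\Phi_t-\partial_t\Phi_t)\,d\mathfrak m=0 .$$

The limit does not depend on the subsequence. As $T\to\infty$, $\Phi_T\to(1+\lambda\varsigma)^{-3/4}$ locally uniformly, and $H_m$ is tight by (11). So, given $\tau=\infty$, we have $H_n^2\Rightarrow\varsigma\,\Gamma$.

**Step 6: The phase at a fixed time.** Step 3 gave uniformity of the phase only on average. We now show that $\mathbb E[\Psi(H_n)e^{2\pi ij\vartheta_n};\,\tau=\infty]\to0$ for every $j\ne0$ and $\Psi\in C_c(0,\infty)$.

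Fix $\mathsf M>0$. Let $\varepsilon=\varepsilon_n$ and $\delta=\mathsf M\varepsilon^{2/3}$, and choose $m$ as in Step 3 with $T=\delta$. By Step 5, up to an arbitrarily small probability we may assume that $m<\tau$ and that $H_m$ lies in a compact subset of $(0,\infty)$ that does not depend on $\mathsf M$. Stop the process at $\tau$, or when $H$ leaves a compact neighborhood of that set in $(0,\infty)$.

Until then, crossings have $|W|$ bounded below. So (10) gives $\mathbb E\sum_kL_k=O(\delta+\varepsilon)=O(\delta)$. By (8) and (11), uniformly in $k$,

$$H_k=H_m+\sum_{i=m}^{k-1}\varepsilon_i^2\xi^H_{i+1}+O_P(\delta),$$

and the martingale term is $O_P(\sqrt\delta)$. The probability of stopping before $n$ therefore tends to zero.

Each formula for $\vartheta$ extends smoothly across $\{Z=0\}$, and at a crossing the two differ by $O(L)$ modulo $1$. By (7), $\Delta\vartheta_k-\varepsilon_k^3\omega(H_k)$ is thus $\varepsilon_k^2$ times a martingale difference, plus a term of mean size $O(\mathbb E L_k+\beta_k)$. These terms sum to $o_P(1)$.

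Let $\Sigma_i=\sum_{k=i+1}^{n-1}\varepsilon_k^3=O(\delta/\varepsilon)$. Expanding $\omega$ at $H_m$ costs $O_P(\delta^2/\varepsilon)=o_P(1)$. Hence, for some $\bar\vartheta$ known at time $m$,

$$\vartheta_n=\bar\vartheta+\omega'(H_m)\sum_{i=m}^{n-1}\varepsilon_i^2\,\Sigma_i\,\xi^H_{i+1}+o_P(1).$$

The conditional variance of this sum is $(\sigma^2+o(1))\sum_i\beta_i\Sigma_i^2F_i^2$. We evaluate it as follows.

- We have $\sum_i\beta_i\Sigma_i^2\to\mathsf M^3/3$ and $F^2=p(1-p)f^2+(1-2p)fF$.
- By (7), the partial sums of $\varepsilon_i^3F_i$ are uniformly $O_P(1)$.
- The weights $\varepsilon_i\Sigma_i^2$ decrease and are $O(\varepsilon^{1/3})$. Summation by parts then gives $\sum_i\beta_i\Sigma_i^2F_i\to0$ in probability.

So the conditional variance tends to $v\mathsf M^3/3$. The Lindeberg condition holds because $\varepsilon_i^2\Sigma_i\to0$ uniformly. A martingale array with these two properties is asymptotically $\mathcal N(0,v\mathsf M^3/3)$ (Hall and Heyde, 1980, Corollary 3.1). We apply this conditionally on the history at $m$, along almost surely convergent subsequences.

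Since $\Psi(H_n)-\Psi(H_m)\to0$ in probability and $|\omega'(H_m)|$ is bounded below, the Fourier coefficient is asymptotically at most $Ce^{-c_1\mathsf M^3}$ for some $c_1>0$. Letting $\mathsf M\to\infty$ proves the claim.

Thus $(H_n,\vartheta_n)\Rightarrow(\sqrt{\varsigma\Gamma},\,\vartheta)$, with $\vartheta$ uniform and independent of $\Gamma$. The density of $\sqrt{\varsigma\Gamma}$ is proportional to $H^{1/2}e^{-H^2/\varsigma}$, and $dZ\,dW$ is proportional to $H^{1/2}\,dH\,d\vartheta$. This gives (5). ∎

### A.3 Reduction to the Oscillator (Sec. 4)

**Proof of Theorem 2.** Put $\tilde y=Y_n-y^*$, $\tilde q=Q_n-q^*$, $d_n=\|\tilde y\|+\|\tilde q\|$ and $z=\ell Q_n/\rho_n$. Let $F=(1-p)f$ under $\pi_+$ and $F=-pf$ under $\pi_-$. With $A'=(A_+-A_-)/f$, equation (4) gives

$$\Delta\tilde y=\beta\,[-Fe-A\tilde y-FA'\tilde y+M^\phi],\qquad\Delta\tilde q=\alpha\,[B\tilde y-R\tilde q+O(\rho_n|z|)+M].\tag{15}$$

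1. *The rescaled gap tends to zero on $E$.* On $E$, the series $\sum\beta_nM^\phi_{n+1}$ and $\sum\beta_nM_{n+1}$ converge almost surely. For large $n$, the policy must switch within the next unit of fast time, since otherwise $Y$ would move by $-Fe+o(1)$. So $\ell Q$ is both nonnegative and nonpositive at some point in that stretch. Its oscillation there is $o(\rho_n)$, because $G\to0$ and by summation by parts for the noise. Hence $z_n\to0$.

2. *Localization.* Let $\sigma_n^2=\mathbb E_n(\ell M_{n+1})^2$. By Borel-Cantelli there is a deterministic sequence $\delta_n\to0$ such that, almost surely on $E$, we have $d_n+|z_n|+|\sigma_n^2-\sigma^2|\le\delta_n$ for all large $n$. Let $\tau$ be the first violation after $n_0$. As $n_0\to\infty$, the event $\{\tau=\infty\}$ increases to $E$, up to a null set. It therefore suffices to verify (6) before $\tau$.

3. *Coordinates.* Put $\hat y=\tilde y-J\tilde q$, $P_0=I-ec$ and $P_1=I-Be\ell$. Define
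$$w=c\hat y,\qquad\eta^0=P_0\hat y,\qquad\theta=P_1\tilde q,\qquad\eta=\eta^0+zP_0Ae-wP_0A'\big(\tilde y-\tfrac12we\big).$$
Then $\eta\in\ker c$, $\theta\in\ker\ell$, $\hat y=we+\eta^0$ and $\tilde q=\theta+\rho_nzBe$. Since $\eta-\eta^0=O(|z|+d_n^2)$, we have $d_n=O(D)$ and $D=o(1)$. In particular, $|z|$, $d_n^2$ and $\beta$ are all $o(D)$.

4. *The equations for $z$ and $w$.* We have $w=\ell(B\tilde y-R\tilde q)$ and $\rho_n/\rho_{n+1}=1+O(1/n)$. This gives the first line of (6), with $\xi=(1+O(1/n))\,\ell M$. Since $\rho_n\to0$, (15) also gives
$$\Delta\hat y=\beta\,[-Fe-A\hat y-AJ\tilde q-FA'\tilde y+o(d_n)+\text{noise}].\tag{16}$$
Applying $c$ gives the second line of (6), with $\kappa'=cA'e$.

5. *The equation for $\eta$.* The vector $AJ\tilde q$ is parallel to $e$, and $P_0e=0$. So (16) gives
$$\Delta\eta^0=\beta\,[-P_0A\eta^0-wP_0Ae-FP_0A'\tilde y+o(D)+\text{noise}].$$
The increment of $zP_0Ae$ cancels the second term. Moreover,
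$$\Delta\big[w(\tilde y-\tfrac12we)\big]=\beta\,[-F\tilde y+O(d_n^2+\beta)+\text{noise}],$$
so the last part of $\eta$ cancels the third term. This is the third line of (6).

6. *The equation for $\theta$.* Write $B\tilde y-R\tilde q=wBe+B\eta^0-(R-BJ)\tilde q$. Applying $P_1$, which annihilates $Be$, gives the fourth line of (6).

Proposition 1 now applies. We have $Z_n=\sqrt{\beta_n}\,\ell Q_n/\alpha_n$ and $\tilde y/\varepsilon=We+O(N)+o(\sqrt{1+H})$, which gives the joint limit. Under (5), $W=\sqrt{2H}\,\mathsf U$ with $H^2=3v\Gamma/(2\kappa)$, and $Z>0$ with probability $p$.

Finally, consider $O(\varepsilon^{-3})$ further steps, up to the first switch. By (7) and (11), $Z$ stays within $o_P(1)$ of the parabola $Z_n+W_nt-F_nt^2/2$, where $t$ is $\varepsilon^3$ times the number of steps. This parabola crosses zero transversally at $t=(\sqrt{2H_n}+W_n\operatorname{sgn}Z_n)/|F_n|$. The limit law of the switching time follows. ∎

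### A.4 The Example (Sec. 5)

**Proof of Theorem 3.** Put $\tilde y=Y_n(+)-74$, $\ell q=q(+)-q(-)$ and $z=\ell Q_n/\rho_n$.

1. *The other coordinates converge.* Consider in turn $(Y(1),Y(2))$, $(Q(1),Q(2))$, $Y(-)$ and $Q(-)$. Each is a stochastic approximation of a sup-norm contraction whose input has already been shown to converge. Such a recursion, with Robbins-Monro steps and bounded noise variance, converges almost surely to the fixed point (Bertsekas and Tsitsiklis, 1996, Chapter 4). The limits are those in the table. They are the same for both noise models, because at the limit each minimum selects the same argument for every possible successor.

2. *The remaining minima are resolved.* The target of $Y(+)$ is at most $100$, so $\limsup Y_n(+)\le100$. Its mean target is then at most $80+o(1)$, so $\limsup Y_n(+)\le80$. From then on the margin $100$ is never selected, and the drift of $\tilde y$ is, up to $o(1)$,
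$$-\tfrac12-\tfrac34\tilde y\ \text{ under }\pi_+,\qquad\tfrac12-\tilde y\ \text{ under }\pi_- .\tag{17}$$
Hence $\tilde y$ is bounded and $\limsup Y_n(+)\le74.5$. Both successors of $+$ have $75+V_{Q_n}(s')\ge77-o(1)$, so the truncation of $Q(+)$ is eventually always active. Therefore
$$\Delta z=-\lambda_nz+\beta\,[\tfrac12\tilde y+o(1)+\text{noise}],\qquad\lambda_n=\alpha_n+O(1/n)\ge0 .$$

3. *The rescaled gap is bounded.* During a run of $\pi_+$, (17) drives $\tilde y$ below $-1/2$ within a bounded fast time. During a run of $\pi_-$, it drives $\tilde y$ above $1/4$. The noise series converge. So in each late run, $|z|$ grows by a bounded amount and then drifts back to zero. The next run starts with $z=o(1)$. Thus $z_n$ is bounded.

4. *Global convergence.* The pair $(z,\tilde y)$ is a bounded stochastic approximation, with steps $\beta_n$, of $\dot z=\tilde y/2-\rho z$ together with (17), convexified on $\{z=0\}$. Along every solution, $|z|+\tilde y^2/2$ has derivative at most $-\frac34\tilde y^2$ almost everywhere. If $\tilde y$ vanishes on an interval, then (17) forces $z=0$ there. So this function is a strict Lyapunov function for the origin. Limit sets of such recursions are internally chain transitive, and a strict Lyapunov function for a point confines them to that point (Benaïm et al., 2005, Theorem 3.6 and Proposition 3.27). Hence $(z,\tilde y)\to0$, and $(Y_n,Q_n)\to(y^*,q^*)$ almost surely.

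5. *The tie is stable.* From (17), $p=1/2$, $c=\frac12\mathbf 1_+^\top$, $f=1/2$, $e=2\cdot\mathbf 1_+$ and $\kappa=7/8$. The matrix $A_0$ is triangular with unit diagonal. In the coordinates $(-,1,2)$, the matrix $S_0$ is the corresponding block of $R$, with eigenvalues $1$, $1/2$ and $3/2$. Near the tie the one-sample targets are unbiased and bounded, and their gap noise tends to $\pm1/2$. So Assumption 1 holds in both noise models, with the stated $\sigma^2$, and $v=\sigma^2/16$. Theorem 2 gives the result for $\rho=0$.

6. *Equal exponents.* Let $\rho>0$. Near the tie, $w=\ell G(Y,Q)$ is linear in the errors, and $\Delta z=\beta(w+\ell M)$. Let $\eta$ collect the errors of the six coordinates in step 1, and set $\theta=0$. Then $\eta$ obeys an autonomous linear recursion with step $\beta$ and eigenvalues $1$, $\rho$, $\rho/2$ and $3\rho/2$. Also $w=\tilde y/2-\rho z+O(\|\eta\|)$. With $F=\pm1/4$ under $\pi_\pm$, (17) gives
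$$\Delta w=\beta\,\big[-F-(\tfrac78+\rho-\tfrac12F)\,w+O(|z|+\|\eta\|)+\zeta\big].$$
After localizing as in Appendix A.3, this is (6) with $\kappa=7/8+\rho$. By Proposition 1, $\tilde y/\varepsilon\Rightarrow2W$, and $2W$ has the law of $(6\sigma^2\Gamma/\kappa)^{1/4}\,\mathsf U$. ∎
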